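\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{charter}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\setlist[itemize]{leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\DeclareMathOperator{\best}{best}

\title{Order-Optimal Trade-offs between Stability and\\ Incentive Compatibility in Fractional Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A fractional matching is stable if no man and woman would both obtain more utility by being wholly matched to each other. For non-negative cardinal utilities, Narang and Narahari showed that a mechanism which always returns such a matching cannot limit the gain from misreporting to a factor smaller than $2$. We show that, with four or more agents on each side, it cannot limit the gain to any finite factor. We then determine, up to a constant factor, how much relaxing stability helps. Call a matching $\delta$-stable if, in every pair, one of the two agents receives at least $1-\delta$ times its utility for the other. With four or more agents on each side and $0<\delta\le 1/2$, the best factor that a $\delta$-stable mechanism can guarantee lies between $1/(64\delta)$ and $1/\delta$. For mechanisms that use only the agents' rankings, it lies between $1/\delta-4$ and $1/\delta$. Finally, we answer the question of Narang and Narahari of whether relaxing stability permits exact incentive compatibility. For $n$ men and $n$ women, we give an $O(n^2)$-time mechanism that is $1/2$-stable and exactly incentive compatible for both sides. Under this mechanism, no coalition can make all its members strictly better off by misreporting.
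\end{abstract}

\section{Introduction}
Two requirements have shaped the theory of two-sided matching since the work of Gale and Shapley \cite{gs}. Stability asks that no pair of agents should want to abandon the outcome. Incentive compatibility asks that no agent should gain by misreporting. Roth \cite{roth} proved that a mechanism returning integral matchings cannot meet both. This paper measures how severe the conflict is when agents have cardinal utilities and may divide their time among several partners.

\subsection{Fractional Matchings and Approximate Incentives}
A fractional matching assigns a weight to every pair, to be read as a share of time or as a probability. Such matchings offer a way to soften Roth's theorem. If two agents can each force a different stable outcome by lying, the mechanism may split the difference, so that neither has much left to gain.

Narang and Narahari \cite{nn} examined this possibility. They call a mechanism $\epsilon$-IC if a truthful agent always receives at least $1-\epsilon$ times the utility it could get by misreporting. Their main impossibility theorem states that no stable mechanism is $\epsilon$-IC for $\epsilon<1/2$. In their instance the stable fractional matchings form a segment, whose midpoint gives each of the two competing agents at least half of its best utility. The argument therefore stops at $1/2$.

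They also observed that averaging the men-optimal and women-optimal stable matchings is $1/2$-IC, although it is only $1/2$-stable. They asked whether another mechanism improves on these bounds, and whether relaxing stability makes exact incentive compatibility possible. We extend their impossibility theorem to the whole range $\epsilon<1$ and answer both questions affirmatively.

\subsection{Our Contributions}
We work in the model of \cite{nn}, with $n$ men, $n$ women and non-negative utilities. The \emph{incentive ratio} of a mechanism is the supremum of the factors by which an agent can raise its utility through a misreport. In these terms, \cite{nn} proves a lower bound of $2$ for stable mechanisms.
\begin{itemize}
\item In Section \ref{sec:general}, we show that for $n\ge4$ every stable mechanism has an infinite incentive ratio. More generally, for $n\geq 4$ every $\delta$-stable mechanism has ratio at least $1/(64\delta)$. Both results hold even under strict preferences.
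\item In Section \ref{sec:ordinal}, we prove a lower bound of $1/\delta-4$, again for $n\ge 4$, for $\delta$-stable mechanisms that are \emph{ordinal}, that is, that use only rankings.
\item In Section \ref{sec:upper}, we note that a weighted form of the averaging mechanism of \cite{nn} is ordinal, is $\delta$-stable and has ratio at most $1/\delta$, for $0<\delta\le1/2$. Thus the first lower bound is tight up to a constant factor, and the second up to an additive $4$.
\item In Section \ref{sec:exact}, we give an ordinal mechanism that, for every $n$, is $1/2$-stable, exactly incentive compatible, and resistant to coalitions whose members must all strictly gain. It keeps the stability guarantee of the averaging mechanism and improves the guarantee on the ratio from $2$ to $1$.
\end{itemize}

\subsection{Relevant Work}
The closest work is \cite{nn}. We know of no later improvement of its bounds. The notions of stability and approximate stability used there, and here, are due to Caragiannis et al.\ \cite{cfkv}, who studied welfare maximization. Roth, Rothblum and Vande Vate \cite{rrv} and Aziz and Klaus \cite{ak} study ordinal notions of stability for fractional matchings, and Chen, Roy and Sorge \cite{crs} study both kinds. For integral matchings, multiplicative relaxations of stability have been traded against welfare \cite{adn,fks}. Filos-Ratsikas and Kalantzis \cite{fk} analyze the welfare of the averaging mechanism. The term incentive ratio comes from work on market equilibria \cite{cdz}.

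Other papers trade incentives against different measures of instability. Ravindranath et al.\ \cite{rav} explore the trade-off for randomized mechanisms by machine learning. Kuwahara and Sugano \cite{ks} determine the smallest worst-case number of blocking pairs of a group strategy-proof mechanism that returns integral matchings. Our relaxation instead places a requirement on every pair.

We use several existing ideas. Our lower bounds follow the plan of \cite{roth,nn}: find one instance at which two agents can each force a good outcome, but cannot both be served. Our instance chains two rotations, in the sense of Irving and Leather \cite{il}, and exploits the non-convexity of the set of stable fractional matchings observed in \cite{cfkv}. In Section \ref{sec:exact}, a man and a woman either agree to take each other or each choose a favourite remaining partner. This step appears in the mechanisms of Bade and Root \cite{br} for integral matchings. We apply it to half-units and pass the turn to the agents just chosen, in the spirit of the ``you request my house, I get your turn'' rule of Abdulkadiro\u{g}lu and S\"onmez \cite{as}. It is this combination that yields approximate stability.

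\section{Preliminaries and Overview of Main Results}
This section fixes the notation, records two simple facts, and states the results.

\subsection{Definitions}
An instance $I=\langle M,W,U,V\rangle$ has men $M=\{m_1,\dots,m_n\}$ and women $W=\{w_1,\dots,w_n\}$. Man $m$ has utility $U(m,w)\ge0$ for woman $w$, who has utility $V(m,w)\ge0$ for him. To treat both sides alike, we write $u_m(w)=U(m,w)$ and $u_w(m)=V(m,w)$. An instance is \emph{strict} if no agent has equal utilities for two partners. The \emph{ranking} $\succ_a$ of agent $a$ orders the other side by decreasing utility, with ties broken by index.

\begin{definition}[Fractional Matching]
A fractional matching is a map $\mu:M\times W\to[0,1]$ under which the total weight at each agent is at most $1$. It is \emph{perfect} if every such total equals $1$, and \emph{half-integral} if all weights lie in $\{0,1/2,1\}$.\footnote{In \cite{nn}, a pair in which both utilities are zero carries no weight. This convention does not affect our results. Our lower bounds run the mechanism only on positive utilities. In our mechanisms, deleting the weight on such pairs leaves the utility of a truthful agent unchanged and cannot raise that of a misreporting agent.}
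\end{definition}

The utilities under $\mu$ are $u_m(\mu)=\sum_w\mu(m,w)u_m(w)$ and $u_w(\mu)=\sum_m\mu(m,w)u_w(m)$. If $\mu$ is integral, $\mu(a)$ denotes the partner of $a$.

\begin{definition}[$\delta$-Stability]
Let $\delta\in[0,1)$. Under $\mu$, man $m$ \emph{covers} the pair $(m,w)$ if $u_m(\mu)\ge(1-\delta)u_m(w)$, and woman $w$ covers it if $u_w(\mu)\ge(1-\delta)u_w(m)$. The matching is $\delta$-stable if every pair is covered by at least one of its members. It is \emph{stable} if it is $0$-stable.
\end{definition}

A \emph{mechanism} $F$ maps each reported instance of a given size $n$ to a fractional matching. A lottery over matchings is identified with its expectation, so stability is always required of the expected matching. The mechanism is $\delta$-stable if $F(I)$ is $\delta$-stable in $I$ for every $I$. It is \emph{ordinal} if $F(I)$ depends only on the rankings in $I$.

\begin{definition}[$\epsilon$-IC]
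Let $\epsilon\in[0,1)$. A mechanism $F$ is $\epsilon$-IC if
\[u_a(F(I))\ge(1-\epsilon)\,u_a(F(I'))\]
whenever $I'$ differs from $I$ only in the utilities of agent $a$. Here $u_a$ is $a$'s utility in $I$. The mechanism is \emph{incentive compatible} if it is $0$-IC. Its \emph{incentive ratio} is the infimum of $1/(1-\epsilon)$ over all $\epsilon$ for which it is $\epsilon$-IC, and is $\infty$ if there is no such $\epsilon$.
\end{definition}

\begin{definition}[Coalitional Manipulations]
A mechanism $F$ is \emph{resistant to coalitional manipulations} if, whenever $I'$ differs from $I$ only in the utilities of agents in a non-empty set $S$, some $a\in S$ has $u_a(F(I'))\le u_a(F(I))$. Again $u_a$ is $a$'s utility in $I$.
\end{definition}

This property is also called weak group strategy-proofness. The case $|S|=1$ is incentive compatibility.

We write $R_n(\delta)$ for the infimum of the incentive ratios of $\delta$-stable mechanisms for size $n$. We write $R_n^{\mathrm{ord}}(\delta)$ for the same infimum over ordinal mechanisms.

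\subsection{Some Structural Observations}
The first observation lets us compute with ties and still obtain lower bounds for strict instances.

\begin{observation}\label{obs:closed}
Suppose that $\mu_k$ is $\delta$-stable in $I_k$ for every $k$, and that $I_k\to I$ and $\mu_k\to\mu$ entrywise. Then $\mu$ is $\delta$-stable in $I$.
\end{observation}

\noindent Indeed, a pair is uncovered exactly when two strict inequalities hold between continuous functions of the instance and the matching. A pair that is uncovered in the limit would be uncovered for all large $k$.

The second observation describes what stability demands of an ordinal mechanism.

\begin{observation}\label{obs:ordinal}
Let $\mu$ be the output of an ordinal $\delta$-stable mechanism on some profile of rankings. Then every pair $(m,w)$ satisfies
\[\sum_{w'\succeq_m w}\mu(m,w')\ge1-\delta\qquad\text{or}\qquad\sum_{m'\succeq_w m}\mu(m',w)\ge1-\delta .\]
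\end{observation}

\noindent To see this, take strict utilities consistent with the rankings. Let the utilities of $m$ tend to $1$ on $\{w':w'\succeq_m w\}$ and to $0$ elsewhere. Let those of $w$ tend to $1$ on $\{m':m'\succeq_w m\}$ and to $0$ elsewhere. The output remains $\mu$, and Observation \ref{obs:closed} gives the claim.

\subsection{Overview of Main Results}
Our main theorem replaces the range $\epsilon<1/2$ of \cite{nn} by the largest possible range.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $n\ge4$. No stable mechanism is $\epsilon$-IC for any $\epsilon\in[0,1)$. This holds even if all true and reported instances are required to be strict.
\end{restatable}

\noindent It is the limiting case of a quantitative bound.

\begin{restatable}{theorem}{thmquant}\label{thm:quant}
Let $n\ge4$ and $\delta\in(0,1)$. If a $\delta$-stable mechanism is $\epsilon$-IC, then $1-\epsilon\le64\delta$. This holds even if all true and reported instances are required to be strict.
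\end{restatable}

\noindent For ordinal mechanisms we obtain the correct leading constant.

\begin{restatable}{theorem}{thmord}\label{thm:ord}
Let $n\ge4$ and $\delta\in(0,1/4)$. If an ordinal $\delta$-stable mechanism is $\epsilon$-IC, then $1-\epsilon\le\delta/(1-4\delta)$.
\end{restatable}

\noindent A weighted average of two stable matchings comes close to both bounds.

\begin{restatable}{proposition}{propmix}\label{prop:mix}
For every $n$ and every $\delta\in(0,1/2]$, there is an ordinal $\delta$-stable mechanism that is $(1-\delta)$-IC.
\end{restatable}

\noindent At $\delta=1/2$, a different construction removes all gain from misreporting.

\begin{restatable}{theorem}{thmexact}\label{thm:exact}
For every $n$, there is an ordinal mechanism that is $1/2$-stable, incentive compatible and resistant to coalitional manipulations. It returns a perfect half-integral matching in $O(n^2)$ time.
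\end{restatable}

\noindent In terms of incentive ratios, these five statements give the following.

\begin{corollary}\label{cor:summary}
Let $n\ge4$. Then $R_n(0)=\infty$, and $R_n(\delta)=R_n^{\mathrm{ord}}(\delta)=1$ for $1/2\le\delta<1$. For $0<\delta<1/2$,
\[\frac1{64\delta}\le R_n(\delta)\le\frac1\delta\qquad\text{and}\qquad\frac1\delta-4\le R_n^{\mathrm{ord}}(\delta)\le\frac1\delta .\]
\end{corollary}

\section{Results on Stability and Approximate Incentive Compatibility}
We prove the two lower bounds first, and then the upper bound.

\subsection{Impossibility in General Settings}\label{sec:general}
Fix $n\ge4$ and $0<\delta\le1/64$. Table \ref{tab:instance} defines an instance $I_\delta$, which is symmetric under exchanging $m_i$ with $w_i$ for all $i$. Let $I^m_\delta$ be obtained from $I_\delta$ by replacing the utilities of $m_1$ with the last row of the table. Let $I^w_\delta$ be obtained by doing the same for $w_1$ instead.

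\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccc}
 & $j=1$ & $j=2$ & $j=3$ & $j=4$\\\hline
$i=1$ & $0$ & $1$ & $18\delta$ & $0$\\
$i=2$ & $1/2$ & $1-6\delta$ & $1$ & $0$\\
$i=3$ & $1$ & $3/4$ & $0$ & $0$\\
$i=4$ & $1$ & $0$ & $0$ & $0$\\\hline
misreport of $m_1$ or $w_1$ & $0$ & $1$ & $0$ & $1-2\delta$
\end{tabular}
\caption{The instance $I_\delta$. Entry $(i,j)$ is both $u_{m_i}(w_j)$ and $u_{w_i}(m_j)$. All entries with $i>4$ or $j>4$ are zero.}
\label{tab:instance}
\end{table}

The idea is as follows. Agent $m_1$ cares almost only about $w_2$, and $w_1$ almost only about $m_2$. However, $m_2$ and $w_2$ value each other nearly as much as their first choices. Whichever of them covers the pair $(m_2,w_2)$ must give almost no weight to its admirer. So the mechanism cannot compromise between $m_1$ and $w_1$.

\begin{lemma}\label{lem:starve}
Every $\delta$-stable matching $\mu$ in $I_\delta$ satisfies $\min\{u_{m_1}(\mu),u_{w_1}(\mu)\}\le32\delta$.
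\end{lemma}
\begin{proof}
Write $x_{ij}=\mu(m_i,w_j)$. By symmetry, assume that $w_2$ covers $(m_2,w_2)$. She has utility $1/2$ for $m_1$ and at most $1$ for every other man. Hence
\[1-7\delta\le(1-\delta)(1-6\delta)\le u_{w_2}(\mu)\le\tfrac12x_{12}+(1-x_{12}).\]
This gives $x_{12}\le14\delta$, and so $u_{m_1}(\mu)=x_{12}+18\delta x_{13}\le32\delta$.
\end{proof}

On the other hand, either agent can secure a large share of its first choice. By claiming to like $w_4$, man $m_1$ forces the mechanism to keep him away from $w_3$. This draws $m_2$ to $w_3$, which in turn draws $m_3$ to $w_1$, and $w_2$ is left to $m_1$. The next lemma shows that the slack in $\delta$-stability is too small to break this chain.

\begin{lemma}\label{lem:force}
Every $\delta$-stable matching $\mu$ in $I^m_\delta$ has $\mu(m_1,w_2)\ge1/2$. Every $\delta$-stable matching $\mu$ in $I^w_\delta$ has $\mu(m_2,w_1)\ge1/2$.
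\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first statement. Write $x_{ij}=\mu(m_i,w_j)$ and suppose that $x_{12}<1/2$. All utilities in this proof are those of $I^m_\delta$. In particular,
\begin{equation}\label{eq:m1}
u_{m_1}(\mu)=2\delta x_{12}+(1-2\delta)(x_{12}+x_{14})<\delta+(1-2\delta)(1-x_{13}).
\end{equation}
We examine four pairs in turn.

\medskip\noindent\emph{The pair $(m_1,w_4)$.} If $w_4$ covers it, then $x_{14}\ge1-\delta$, so $x_{13}\le\delta$. If $m_1$ covers it, then $u_{m_1}(\mu)\ge(1-\delta)(1-2\delta)$, and \eqref{eq:m1} gives $x_{13}\le\delta+\delta/(1-2\delta)$. In both cases,
\begin{equation}\label{eq:one}
x_{13}\le\tfrac94\delta .
\end{equation}

\noindent\emph{The pair $(m_2,w_3)$.} We claim that
\begin{equation}\label{eq:two}
x_{22}\le\frac16\qquad\text{and}\qquad x_{22}+\frac{x_{21}}{18\delta}\le\frac29 .
\end{equation}
If $w_3$ covers the pair, then $x_{13}+\frac34x_{23}\ge\frac34(1-\delta)$. By \eqref{eq:one} we get $x_{23}\ge1-4\delta$, and so $x_{21}+x_{22}\le4\delta$. This implies \eqref{eq:two}, because $4\delta\le1/6$ and $18\delta\le1$. If $m_2$ covers the pair, then
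\[1-\delta\le\tfrac12x_{21}+(1-6\delta)x_{22}+x_{23}\le1-\tfrac12x_{21}-6\delta x_{22}.\]
Thus $x_{22}+x_{21}/(12\delta)\le1/6$, which also implies \eqref{eq:two}.

\medskip\noindent\emph{The pair $(m_3,w_1)$.} If $m_3$ covers it, then $1-\delta\le x_{31}+\frac34x_{32}\le1-\frac14x_{32}$, so $x_{32}\le4\delta$. If $w_1$ covers it, then $x_{21}+18\delta x_{31}\ge18\delta(1-\delta)$, so $x_{32}\le1-x_{31}\le\delta+x_{21}/(18\delta)$. Combining the two cases with \eqref{eq:two}, we obtain
\begin{equation}\label{eq:three}
x_{22}+x_{32}\le\max\Big\{\frac16+4\delta,\ \frac29+\delta\Big\}\le\frac14-\frac\delta2 .
\end{equation}
The last inequality holds for all $\delta\le1/54$.

\medskip\noindent\emph{The pair $(m_1,w_2)$.} By \eqref{eq:m1} we have $u_{m_1}(\mu)<1-\delta$, so $m_1$ does not cover this pair. By \eqref{eq:three},
\[u_{w_2}(\mu)\le\tfrac12x_{12}+x_{22}+x_{32}<\tfrac12(1-\delta)=(1-\delta)\,u_{w_2}(m_1),\]
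so $w_2$ does not cover it either. This contradicts $\delta$-stability.
\end{proof}

\thmquant*
\begin{proof}
The claim is trivial for $\delta>1/64$, so let $\delta\le1/64$. Let $F$ be $\delta$-stable and $\epsilon$-IC on strict instances.

Consider the $2n$ utility vectors of $I_\delta$ and the two misreports. Approximate each of these by a sequence of positive vectors with distinct entries. This yields strict instances $J_k\to I_\delta$, $J^m_k\to I^m_\delta$ and $J^w_k\to I^w_\delta$. By construction, $J^m_k$ differs from $J_k$ only in the utilities of $m_1$, and $J^w_k$ differs from $J_k$ only in those of $w_1$.

The set of fractional matchings is compact. After passing to a subsequence, we may assume that $F(J_k)\to\mu$, $F(J^m_k)\to\mu^m$ and $F(J^w_k)\to\mu^w$. By Observation \ref{obs:closed}, these limits are $\delta$-stable in $I_\delta$, $I^m_\delta$ and $I^w_\delta$, respectively.

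Now take limits in the $\epsilon$-IC inequalities at $J_k$ and apply Lemma \ref{lem:force}. With the utilities of $I_\delta$,
\begin{align*}
u_{m_1}(\mu)&\ge(1-\epsilon)\,u_{m_1}(\mu^m)\ge(1-\epsilon)\,\mu^m(m_1,w_2)\ge(1-\epsilon)/2,\\
u_{w_1}(\mu)&\ge(1-\epsilon)\,u_{w_1}(\mu^w)\ge(1-\epsilon)\,\mu^w(m_2,w_1)\ge(1-\epsilon)/2 .
\end{align*}
Lemma \ref{lem:starve} then gives $(1-\epsilon)/2\le32\delta$.
\end{proof}

\thmmain*
\begin{proof}
A stable mechanism is $\delta$-stable for every $\delta\in(0,1)$. If it were $\epsilon$-IC, Theorem \ref{thm:quant} would give $0<1-\epsilon\le64\delta$ for all such $\delta$, which is impossible.
\end{proof}

\subsection{A Sharper Bound for Ordinal Mechanisms}\label{sec:ordinal}
The constant $64$ arises because one choice of utilities has to serve both lemmas. An ordinal mechanism must be $\delta$-stable for all utilities consistent with the rankings, so the same chain of pairs loses much less.

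\thmord*
\begin{proof}
Consider the following rankings, completed arbitrarily. Any further agents have arbitrary rankings.
\[
\begin{array}{ll@{\qquad\qquad}ll}
m_1: & w_2\succ w_3\succ\cdots & w_1: & m_2\succ m_3\succ\cdots\\
m_2: & w_3\succ w_2\succ w_1\succ\cdots & w_2: & m_3\succ m_2\succ m_1\succ\cdots\\
m_3: & w_1\succ w_2\succ\cdots & w_3: & m_1\succ m_2\succ\cdots\\
m_4: & w_1\succ\cdots & w_4: & m_1\succ\cdots
\end{array}
\]
Let $x_{ij}$ be the weight that the mechanism gives to $(m_i,w_j)$. Observation \ref{obs:ordinal}, applied to $(m_2,w_2)$, gives $x_{22}+x_{32}\ge1-\delta$ or $x_{22}+x_{23}\ge1-\delta$. Hence $x_{12}\le\delta$ or $x_{21}\le\delta$. The displayed parts of the rankings are symmetric and we use nothing else, so we may assume that $x_{12}\le\delta$.

Let $m_1$ report $w_2\succ w_4\succ\cdots$ instead, and let $y_{ij}$ be the new weights. We apply Observation \ref{obs:ordinal} to four pairs. For each pair, both alternatives of the observation imply the inequality in the middle column.
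\[
\begin{array}{l@{\qquad}l@{\qquad}l}
(m_1,w_4): & y_{12}+y_{14}\ge1-\delta, & \text{so } y_{13}\le\delta;\\[2pt]
(m_2,w_3): & y_{13}+y_{23}\ge1-\delta, & \text{so } y_{21}+y_{22}\le1-y_{23}\le2\delta;\\[2pt]
(m_3,w_1): & y_{21}+y_{31}\ge1-\delta, & \text{so } y_{32}\le1-y_{31}\le\delta+y_{21};\\[2pt]
(m_1,w_2): & y_{12}+y_{22}+y_{32}\ge1-\delta, & \text{so } y_{12}\ge1-4\delta .
\end{array}
\]
Finally, let the true utilities of $m_1$ tend to $1$ for $w_2$ and to $0$ for every other woman, keeping his ranking fixed. Neither output changes. In the limit, $\epsilon$-IC gives
\[\delta\ge x_{12}\ge(1-\epsilon)\,y_{12}\ge(1-\epsilon)(1-4\delta).\qedhere\]
\end{proof}

\subsection{Tightness of the Bounds}\label{sec:upper}
We use two classical facts about integral matchings under strict and complete rankings.
\begin{enumerate}[label=(\roman*)]
\item There is a stable perfect matching $\mu_M$ that gives every man his best partner among all stable integral matchings \cite{gs}.
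\item If the rule $\mu_M$ is applied to the reported rankings, no man can obtain a partner he prefers by changing only his own report \cite{df,roth}.
\end{enumerate}
The symmetric facts hold for the women-optimal matching $\mu_W$. The mechanism below is the one in \cite{nn} with unequal weights, and the bound on a manipulator's partner in its proof is a special case of a result in \cite{dgs}.

\propmix*
\begin{proof}
Return $\mu=(1-\delta)\mu_M+\delta\mu_W$, computed from the reported rankings. In every pair, one member values its partner in $\mu_M$ at least as much as the other member. That member covers the pair under $\mu$. So the mechanism is $\delta$-stable.

Fix a man $m$ and the reports of all other agents. Let $w^*$ be his partner in the men-optimal matching when he is truthful. Suppose that, under some report of his, a stable integral matching $\nu$ pairs him with $w$. If he moves $w$ to the top of that report, $\nu$ remains stable. By (i), the men-optimal matching then pairs him with $w$. By (ii), $u_m(w)\le u_m(w^*)$.

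Hence no report gives $m$ a utility above $u_m(w^*)$, while truth-telling gives him at least $(1-\delta)u_m(w^*)\ge\delta u_m(w^*)$. The same argument applies to a woman, with $\mu_W$, which has weight $\delta$, in place of $\mu_M$.
\end{proof}

\section{Results on Exact Incentive Compatibility}\label{sec:exact}
In a serial dictatorship, an agent who chooses a partner has no reason to lie. That agent also covers all its pairs with agents who are still available. Instability comes from the agents who are chosen and never get to choose.

We therefore let each choice claim only half a unit. The chosen agent moves next, before anyone else can claim its other half. Running this process from both ends of a path allows the path to close into a cycle, so that no capacity is wasted.

\subsection{Algorithm for a $1/2$-Stable Incentive Compatible Mechanism}
For an agent $a$ and a set of agents $X$, let $\best_a(X)$ be the highest-ranked member of $X$ on the side opposite to $a$, according to $a$'s report. In Algorithm \ref{alg:cycle}, the set $A$ consists of the agents who have not yet received any weight.

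\begin{algorithm}[ht]
\KwIn{Reported instance $I=\langle M,W,U,V\rangle$}
\KwOut{Fractional matching $\mu$}
$A\gets M\cup W$, \ $\mu\gets0$\;
\While{$A\neq\varnothing$}{
  Let $m$ and $w$ be the man and the woman of lowest index in $A$\;
  Add $1/2$ to $\mu(m,w)$ and remove $m,w$ from $A$\;
  \While{$\best_m(A\cup\{w\})\neq w$ \textnormal{or} $\best_w(A\cup\{m\})\neq m$}{
    $w'\gets\best_m(A)$, \ $m'\gets\best_w(A)$\;
    Add $1/2$ to each of $\mu(m,w')$ and $\mu(m',w)$, and remove $m',w'$ from $A$\;
    $(m,w)\gets(m',w')$\;
  }
  Add $1/2$ to $\mu(m,w)$\;
}
\caption{Half-unit choices along a cycle}\label{alg:cycle}
\end{algorithm}

A \emph{round} is one evaluation of the inner loop condition, together with the resulting assignment to the current agents $m$ and $w$. These two agents are \emph{active} in the round. We say that $m$ \emph{accepts} if $\best_m(A\cup\{w\})=w$, and that $w$ accepts if $\best_w(A\cup\{m\})=m$. If both accept, they receive half a unit of each other. Otherwise each receives half a unit of its best partner in $A$.

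\subsubsection*{Correctness of Algorithm \ref{alg:cycle}}
The set $A$ always contains equally many men and women. If it is empty, both active agents accept. So every step is well defined. An agent who is removed from $A$ is active in the next round and in no other round. Hence there are exactly $n$ rounds.

Each agent $a$ receives weight exactly twice. On leaving $A$, it receives half a unit with an \emph{entry partner} $e(a)$. In its own round, it receives half a unit with an \emph{exit partner} $f(a)$, who may be the same agent. Thus $\mu$ is perfect and half-integral, and
\begin{equation}\label{eq:split}
u_a(\mu)=\tfrac12u_a(e(a))+\tfrac12u_a(f(a)).
\end{equation}
Let $A_a$ be the set $A$ at the start of $a$'s round. In either outcome of the round, $a$'s reported ranking satisfies
\begin{equation}\label{eq:exit}
f(a)\succeq_a b\quad\text{for every $b\in A_a$ on the side opposite to $a$.}
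\end{equation}

\begin{lemma}\label{lem:stable}
Algorithm \ref{alg:cycle} is $1/2$-stable.
\end{lemma}
\begin{proof}
Fix any pair $(m,w)$. By \eqref{eq:split} and the non-negativity of utilities, it suffices to show that $f(m)\succeq_m w$ or $f(w)\succeq_w m$.

If $m$ is active in an earlier round than $w$, then $w\in A_m$ and \eqref{eq:exit} applies. The case in which $w$ is active earlier is symmetric. Suppose that they are active in the same round. If both accept, then $f(m)=w$. Otherwise one of them, say $m$, does not accept, and then $f(m)=\best_m(A_m)\succ_m w$.
\end{proof}

\begin{lemma}\label{lem:group}
Algorithm \ref{alg:cycle} is resistant to coalitional manipulations.
\end{lemma}
\begin{proof}
Compare the truthful run with a run in which only members of a non-empty set $S$ may misreport. Consider the first round of the truthful run in which a member of $S$ is active. Each round reads only the reports of its two active agents. The two runs therefore agree up to the start of this round. In particular, they have the same active agents $m,w$, the same entry partners $e(m),e(w)$, and the same set $A$.

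By symmetry, let $m\in S$. If $m$ does not strictly gain, we are done. Otherwise, by \eqref{eq:split}, his exit partner in the manipulated run has strictly higher true utility than his exit partner in the truthful run. By \eqref{eq:exit} for the truthful run, this better partner is not in $A$. So she is $w$, and $m$ truly prefers $w$ to every woman in $A$.

It follows that both agents accept in the manipulated run, and that $m$ accepts in the truthful run. Since his truthful exit partner is not $w$, she does not accept in the truthful run. Her behaviour differs between the runs, so $w\in S$. Her truthful exit partner is above $m$ in her true ranking, and her exit partner in the manipulated run is $m$. By \eqref{eq:split}, $w$ does not strictly gain.
\end{proof}

\subsubsection*{Time Complexity of Algorithm \ref{alg:cycle}}
Each of the $n$ rounds scans the utilities of two agents, which takes $O(n)$ comparisons. The total running time is $O(n^2)$.

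\thmexact*
\begin{proof}
Algorithm \ref{alg:cycle} reads only rankings. We have seen that it returns a perfect half-integral matching in $O(n^2)$ time. Lemma \ref{lem:stable} gives $1/2$-stability. Lemma \ref{lem:group} gives resistance to coalitional manipulations, and hence incentive compatibility. None of these arguments requires the instance to be strict.
\end{proof}

\subsection{The Case of Half-Integral Mechanisms}
Among ordinal mechanisms with half-integral outputs, the stability guarantee of Algorithm \ref{alg:cycle} is the best possible for $n\ge 4$. In fact, any improvement makes the incentive ratio infinite.

\begin{corollary}
Let $n\ge4$ and $\delta<1/2$. No ordinal $\delta$-stable mechanism with half-integral outputs is $\epsilon$-IC for any $\epsilon\in[0,1)$.
\end{corollary}
\begin{proof}
The two sums in Observation \ref{obs:ordinal} are multiples of $1/2$, and one of them is at least $1-\delta>1/2$. That sum equals $1$, so the corresponding agent receives at least its utility for the other member of the pair. The mechanism is therefore stable, and Theorem \ref{thm:main} applies.
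\end{proof}

\section{Conclusions and Future Work}
With four or more agents on each side, exact stability of fractional matchings rules out every multiplicative incentive guarantee. In such markets, the optimal incentive ratio under $\delta$-stability is $\Theta(1/\delta)$, with constants independent of $n$, and it equals $1$ for $\delta\ge1/2$.

Three questions remain open. The first is the threshold value of $\delta$ at which exact incentive compatibility becomes possible. For $n\geq 4$, Corollary \ref{cor:summary} places it in $[1/64,1/2]$ for general mechanisms and in $[1/5,1/2]$ for ordinal ones. The second is the leading constant of $R_n(\delta)$ as $\delta\to0$. It is $1$ for ordinal mechanisms, and we do not know whether cardinal information lowers it. The third is whether Theorem \ref{thm:main} holds for $n=3$, since our manipulations use a fourth agent.

\end{document}
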